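\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
ON OPTIMAL MIXTURES OF THE GENERALIZED HILL PROCESS\\
AND THE LIKELIHOOD RATIO FOR PARETO MIXTURES
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textit{ABSTRACT}.\\
Consider $n$ independent observations with a common Pareto-type tail, and the
generalized Hill process
\[
T_n(\tau)=k^{-\tau}\sum_{j=1}^k j^{\tau}(\log X_{n-j+1,n}-\log X_{n-j,n}),
\qquad \tau>0 .
\]
We average it against a law for $\tau$, standardize the average, and maximize
over all laws. Under a von Mises condition with negligible bias, we find the
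limit law of the squared positive part of this maximum. On a compact interval of
parameters above $1/2$, it is chi-square with a random number of degrees of
freedom. That number is distributed as the number of real zeros of the limiting
process plus a fair coin, and its law is given by two Fredholm determinants. For
$0<\tau\le 1/2$, and for $0<\tau<\infty$, the limit is normal after centering and
scaling. We deduce the null limit law of the likelihood ratio for one Pareto (or
exponential) law against all mixtures of such laws. With $k$ observations and no
restriction on the mixing distribution, twice the log likelihood ratio is
asymptotically normal with mean $(2\pi)^{-1}\log k$ and variance
$2(\pi-1)\pi^{-2}\log k$.

\section{Introduction}

This paper gives the distribution theory of the generalized Hill process when
the law of its parameter is chosen from the data. Let $X_1,X_2,\dots$ be
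independent copies of a random variable $X\ge1$, whose distribution function $F$
lies in the Fr\'echet domain of attraction with extreme value index $\gamma>0$.
Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics, and let
$k=k(n)\to\infty$ with $k/n\to0$. The process
\[
T_n(\tau)=k^{-\tau}\sum_{j=1}^k j^{\tau}(\log X_{n-j+1,n}-\log X_{n-j,n})
\]
reduces to Hill's estimator \cite{hill} at $\tau=1$. Lo, Deme and Diop \cite{ldd}
showed that, under conditions on the bias, its limit law is Gaussian at
$\tau=1/2$ and non-Gaussian for $\tau<1/2$. They end by proposing to make $\tau$
random and to look for an optimal law in a large class.

They do not fix a criterion. We allow every probability law $\nu$ on a parameter
range $\Theta$, and we maximize the standardized deviation of
$\int T_n(\tau)\,\nu(d\tau)$. This maximum is what one must know in order to
select the law that gives the best confidence bound for $\gamma$. It also governs
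the likelihood ratio test of a single Pareto tail against an arbitrary mixture of
Pareto tails, that is, the test based on the nonparametric maximum likelihood
estimator for exponential mixtures \cite{jewell}.

The null law of such tests is an old problem. Hartigan \cite{hartigan} found that
the likelihood ratio for normal mixtures diverges when the parameter range is
unbounded. For gamma mixtures with two components, Liu, Pasarica and Shao
\cite{lps} obtained the rate $\log\log k$ and an extreme value limit. Less is
known when the number of components is free. On a bounded range, the limit is a
supremum of a Gaussian process over an infinite-dimensional cone
\cite{agm,lindsay}, and its law is approximated or simulated \cite{gkv,lindsay}.
On growing ranges, Jiang and Zhang \cite{jz} proved upper and lower bounds of
different orders for normal mixtures. Normal limits on a logarithmic scale are
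known for statistics built on the cone of monotone functions \cite{gp}. For a
smooth family, we know of no earlier limit law when both the number of components
and their range are unrestricted.

We obtain this law for Pareto and exponential mixtures, with explicit constants.
The main step is an exact identity. The Gaussian supremum has a chi-square law
with a random number of degrees of freedom, as is usual for a convex cone
\cite{kudo}. For the cone generated by the Hill process, this number is
distributed as \emph{the number of real zeros of the limiting process, plus a
fair coin}. The proof uses a conditioning property known from the work of Peres
and Vir\'ag \cite{pv}, and a Pfaffian formula of Matsumoto and Shirai \cite{ms}.
We reprove both in the form we need.

Section \ref{tools} contains the representations and our one condition on $F$.
The theorems and their proofs are in Section \ref{results}, and applications are
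in Section \ref{appl}. The lemmas are collected in Section \ref{lemmas}, and
Section \ref{concl} concludes.

\section{Representation Tools}\label{tools}

We assume that Karamata's representation holds in von Mises form, with
negligible bias. That is, for all small $u$,
\begin{equation}
\log F^{-1}(1-u)=c-\gamma\log u+\int_u^1\frac{b(t)}t\,dt,
\quad\text{and}\quad \sqrt k\sup_{t\le 2k/n}|b(t)|\to0. \tag{C}
\end{equation}
Put $Y_j=\gamma^{-1}(\log X_{n-j+1,n}-\log X_{n-k,n})$, so that
$Y_1\ge\dots\ge Y_{k+1}=0$. Let $\phi(t)=t-\log(1+t)$.

Represent $X_i$ as $F^{-1}(1-U_i)$ with $U_i$ uniform. With probability tending
to one, $U_{k+1,n}\le 2k/n$. Given $U_{k+1,n}=v\le2k/n$, the variables
$Y_1,\dots,Y_k$ are the ordered values of $k$ independent copies of
$\int_0^E(1+b(ve^{-t})/\gamma)\,dt$, where $E$ is standard exponential. The
Kullback--Leibler divergence of this law from the standard exponential law is
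$\E\phi(b(ve^{-E})/\gamma)=o(1/k)$. By Pinsker's inequality the total variation
distance between the two $k$-samples tends to zero. \emph{In all proofs we may
therefore take $Y_1,\dots,Y_k$ to be an ordered standard exponential sample.} By
the Malmquist representation, the variables $E_j=j(Y_j-Y_{j+1})$ are then
independent and standard exponential.

For a probability law $\nu$ on $(0,\infty)$, let
$h_j(\nu)=\int(j/k)^{\tau-1}\nu(d\tau)$ and
\[
T_n(\nu)=\int T_n\,d\nu,\qquad a_n(\nu)=\frac1k\sum_{j=1}^kh_j(\nu),\qquad
\sigma_n^2(\nu)=\frac1{k^2}\sum_{j=1}^kh_j(\nu)^2 .
\]
For a point mass these are the constants of \cite{ldd}. Our first statistics are
\[
M_n^{\pm}(\Theta)=\sup_{\nu(\Theta)=1}
\left(\pm\frac{T_n(\nu)-\gamma a_n(\nu)}{\gamma\sigma_n(\nu)}\right)_+^2 .
\]
The other is the likelihood ratio statistic
\[
\Lambda_n(\Theta)=2\sup_{\nu(\Theta)=1}\ell(\nu)-2\sup_{\tau\in\Theta}\ell(\delta_\tau),
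\qquad
\ell(\nu)=\sum_{j=1}^k\log\int\tau e^{-(\tau-1)Y_j}\,\nu(d\tau).
\]
Here $\tau/\gamma$ is the Pareto exponent of a component. By scale invariance,
$\Lambda_n((0,\infty))$ can be computed without knowing $\gamma$.

Let $\xi_j=\pm(E_j-1)$, with one sign for all $j$. For an interval of integers
$J$ and a convex cone $\mathcal C\subset\mathbb R^J$, put
\[
Q(\mathcal C)=\sup_{h\in\mathcal C}\{2\langle h,\xi\rangle-\|h\|^2\}
=\sup_{h\in\mathcal C,\ \|h\|=1}\langle h,\xi\rangle_+^2 .
\]
Let $0\le\delta<1$. If $\langle h_1,h_2\rangle\ge-\delta\|h_1\|\|h_2\|$ for all
$h_i\in\mathcal C_i$, then $\|h_1+h_2\|^2\ge(1-\delta)(\|h_1\|^2+\|h_2\|^2)$, and so
\begin{equation}\label{sub}
Q(\mathcal C_1+\mathcal C_2)\le(Q(\mathcal C_1)+Q(\mathcal C_2))/(1-\delta).
\end{equation}
We write $Q_J(\Theta)$ when $\mathcal C$ is the closed cone generated by the
vectors $(j^{\tau-1})_{j\in J}$, $\tau\in\Theta$. This quantity is increasing and
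subadditive in $\Theta$, and $M_n^\pm(\Theta)=Q_{\{1,\dots,k\}}(\Theta)$.

Finally, let $Z$ be the centered stationary Gaussian process with covariance
$r(x)=\sech(x/2)$. It enters through the formula
\[
\sqrt{(2\tau-1)(2\tau'-1)}\int_0^1u^{\tau-1}u^{\tau'-1}\,du=r(x-x'),
\qquad x=\log(2\tau-1).
\]
With the supremum taken over finite positive measures on $[0,L]$, put
\[
\bar\chi^2_L=\sup_{\mu}\Big\{2\int Z\,d\mu-\iint r(x-y)\,\mu(dx)\mu(dy)\Big\}.\]
Let $N_L$ be the number of zeros of $Z$ in an interval of length $L$. Let
$K=r/(2\pi)$, and let $K_\pm$ be the operators on $L^2(0,L/2)$ with kernels
$K_\pm(x,y)=K(x-y)\pm K(x+y)$.

Limits are taken as $n\to\infty$ unless stated otherwise, and $C$ denotes a
constant that may change from line to line.

\section{The results}\label{results}

Set $\sigma_*^2=2(\pi-1)/\pi^2$.

\begin{theorem}\label{t1}
For every $L>0$, the variable $\bar\chi_L^2$ has the law
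$\sum_{i\ge0}\P(V=i)\,\chi^2_i$, where $\chi_0^2$ is the unit mass at $0$,
\[
V=N_L+\beta,
\]
and $\beta$ is an independent Bernoulli variable with mean $1/2$. The weights are
given by
\begin{equation}\label{fred}
\E\lambda^V=\frac12\det\big(I-(1-\lambda^2)K_+\big)
+\frac\lambda2\det\big(I-(1-\lambda^2)K_-\big).
\end{equation}
Moreover $\E\bar\chi_L^2=\frac12+\frac L{2\pi}$ and, as $L\to\infty$,
\begin{equation}\label{clt}
(\bar\chi^2_L-L/(2\pi))/\sqrt L\to_d\mathcal N(0,\sigma_*^2).
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
Assume (C). For either sign, the following hold.

(a) If $1/2<\tau_1<\tau_2<\infty$, then $M_n^\pm([\tau_1,\tau_2])\to_d\bar\chi^2_L$
with $L=\log\frac{2\tau_2-1}{2\tau_1-1}$.

(b) For the small parameters,
\[
\frac{M_n^\pm((0,1/2])-(2\pi)^{-1}\log\log k}{\sqrt{\log\log k}}
\to_d\mathcal N(0,\sigma_*^2).
\]

(c) For the whole range,
\[
\frac{M_n^\pm((0,\infty))-(2\pi)^{-1}\log k}{\sqrt{\log k}}
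\to_d\mathcal N(0,\sigma_*^2).
\]
\end{theorem}

\begin{theorem}\label{t3}
Assume (C).

(a) If $1/2<\tau_1<1<\tau_2<\infty$, then
$\Lambda_n([\tau_1,\tau_2])\to_d\bar\chi^2_L$ with
$L=\log\frac{2\tau_2-1}{2\tau_1-1}$.

(b) With no restriction on the mixing law,
\[
\frac{\Lambda_n((0,\infty))-(2\pi)^{-1}\log k}{\sqrt{\log k}}
\to_d\mathcal N(0,\sigma_*^2).
\]
\end{theorem}

\begin{remark}
For $\tau_0<1/2$, Lemmas \ref{length} and \ref{speed} give
$M_n^\pm((0,\tau_0])=O_P(1)$. The divergence in Theorem \ref{t2}(b) is thus due
to the parameters near the critical value.
\end{remark}

We say that $\Xi_n$ is \emph{normal on the scale} $L_n\to\infty$ if
$(\Xi_n-L_n/(2\pi))/\sqrt{L_n}$ converges in law to $\mathcal N(0,\sigma_*^2)$.
This property is unaffected by changes of order $o_P(\sqrt{L_n})$ in $\Xi_n$ or
$L_n$.

\begin{proof}[Proof of Theorem \ref{t1}]
We first allow only measures on a grid $x_1<\dots<x_d$. Let $Z_i=Z(x_i)$ and
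$s_i=\sgn Z_i$, and let $R$ be the covariance matrix. Put
$c(S)=\E\prod_{i\in S}s_i$, which vanishes when $|S|$ is odd. The function
$2\sum\mu_iZ_i-\mu^TR\mu$ has a unique maximizer on $[0,\infty)^d$. Call its
support $\mathcal A$.

By the Kuhn--Tucker conditions, $\mathcal A=A$ if and only if
\[
R_A^{-1}Z_A>0\quad\text{and}\quad Z_i-\E(Z_i\mid Z_A)\le0\ \text{ for }i\notin A .
\]
The maximum is then $\|R_A^{-1/2}Z_A\|^2$. The length of $R_A^{-1/2}Z_A$, its
direction and the residuals are independent. So, given $\mathcal A=A$, the
maximum has the law $\chi^2_{|A|}$. This is Kud\^o's argument \cite{kudo}. It
remains to find the law of $|\mathcal A|$.

Put $\eta_i=(-1)^{\#\{a\in A:\,a<i\}}$. By Lemma \ref{cond} and the symmetry
$Z\mapsto-Z$,
\begin{align*}
\P(\mathcal A=A)&=\P(s_i=\eta_i,\ i\in A)\,\P(s_i=\eta_i,\ i\notin A)\\
&=2^{-d}\sum_Sc(S\cap A)\,c(S\setminus A)\prod_{i\in S}\eta_i .
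\end{align*}
Only sets with $|S|$ and $|S\cap A|$ even contribute. For given $S$, put
$\delta_a=(-1)^{\#\{i\in S:\,i>a\}}$, so that
$\prod_{i\in S}\eta_i=\prod_{a\in A}\delta_a$. Summing over $A$, with
$D=A\cap S$, gives
\begin{equation}\label{sumA}
\E\lambda^{|\mathcal A|}=2^{-d}\sum_S\prod_{a\notin S}(1+\lambda\delta_a)
\sum_{D\subset S}\lambda^{|D|}c(D)\,c(S\setminus D)\prod_{a\in D}\delta_a .
\end{equation}

Introduce anticommuting symbols $e_1,\dots,e_d$, and let $e_S$ be the product of
the $e_i$, $i\in S$, in increasing order. With
$\omega=\sum_{i<j}c(\{i,j\})e_ie_j$, Lemma \ref{pfaff} says that
\[
\exp(t\omega)=\sum_St^{|S|/2}c(S)\,e_S .
\]
For $|D|$ even, counting inversions gives
$e_{S\setminus D}\,e_D=(-1)^{|D|/2}\big(\prod_{a\in D}\delta_a\big)e_S$. The inner
sum in \eqref{sumA} is therefore the coefficient of $e_S$ in
$\exp(\omega)\exp(-\lambda^2\omega)$. This coefficient is
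$(1-\lambda^2)^{|S|/2}c(S)$. Since $\delta_a$ alternates along $S$, we have
$(1-\lambda^2)^{|S|/2}=\prod_{a\in S}(1+\lambda\delta_a)$. Hence
\begin{equation}\label{key}
\E\lambda^{|\mathcal A|}=2^{-d}\sum_Sc(S)\prod_{a=1}^d(1+\lambda\delta_a).
\end{equation}

Now let $s_{d+1}$ be an independent fair sign, and let
$\mathcal B=\{a\le d:s_a\ne s_{a+1}\}$. Then
\[
\P(\mathcal B=A)=\P(s_i=\eta_i,\ i\le d)=2^{-d}\sum_Sc(S)\prod_{a\in A}\delta_a .
\]
So $\E\lambda^{|\mathcal B|}$ also equals the right side of \eqref{key}. We have
proved that $|\mathcal A|$ is distributed as the number of sign changes of
$Z_1,\dots,Z_d$ plus an independent fair coin.

Refine the grid dyadically in $[0,L]$. By continuity of $Z$, the maximum
increases to $\bar\chi_L^2$. Almost surely $Z$ is smooth and has only simple
zeros, by Bulinskaya's lemma \cite{aw}. So the number of sign changes tends to
$N_L$, and the first assertion follows.

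Given $N_L$, the two equally likely values of $V$ are $2\lceil N_L/2\rceil$ and
$2\lfloor N_L/2\rfloor+1$. Thus Lemma \ref{det} gives \eqref{fred}, and also
$\E N_L=\tr K_++\tr K_-=L/(2\pi)$.

The operators $K_\pm$ are the even and odd parts of convolution with $K$ on
$[-L/2,L/2]$. The Fourier transform of $K$ is $\sech(\pi t)$, so their eigenvalues
lie in $[0,1]$. Each determinant in \eqref{fred} is therefore the generating
function of twice a sum of independent Bernoulli variables. Since
$\int K^2=\pi^{-2}$,
\[
\tr K_\pm=\frac L{4\pi}+O(1),\qquad \tr K_\pm^2=\frac L{2\pi^2}+O(1).
\]
By Lindeberg's theorem, $(V-L/(2\pi))/\sqrt L\to_d\mathcal N(0,1/\pi-2/\pi^2)$.
Given $V$, a $\chi^2_V$ variable is asymptotically normal with mean $V$ and
variance $2V\sim L/\pi$. The two variances add up to $\sigma_*^2$, which proves
\eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) Consider $\sqrt{(2\tau-1)/k}\,\sum_j(j/k)^{\tau-1}\xi_j$ as a process in
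$x=\log(2\tau-1)$. Its covariance converges uniformly to $r$, and Lindeberg's
condition holds. Its derivative has bounded second moment, so it is tight. It
therefore converges weakly to $Z$ in the uniform norm. Skorokhod's representation
and Lemma \ref{pert} give (a).

For (b) and (c) we use the theorem of Koml\'os, Major and Tusn\'ady \cite{kmt}.
It couples the partial sums $S_i$ of independent copies of $\xi_1$ with a
Brownian motion $B$, with error $O(\log i)$ almost surely. In particular, for a
finite random variable $W$,
\begin{equation}\label{kmt}
|S_i-B(t)|\le W(1+t)^{1/4}\quad\text{whenever }|i-t|\le1 .
\end{equation}

(b) Put $L=\log\log k$ and $\kappa=1/2-\tau$. The main range is
$\kappa_0\le\kappa\le L^{-4}$, where $\kappa_0=L^4/\log k$. By Lemmas \ref{length}
and \ref{speed}, the rest of $(0,1/2]$ contributes $O_P(\log L)$.

Summation by parts and \eqref{kmt} give, uniformly in the main range,
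\[
\sum_{j=1}^kj^{-1/2-\kappa}\xi_j=\int_1^\infty t^{-1/2-\kappa}\,dB(t)+O_P(1).
\]
Here the integral over $(k,\infty)$ is also integrated by parts. Its supremum
over $\kappa\ge\kappa_0$ has mean at most $k^{-\kappa_0}(1+1/\kappa_0)\to0$.
Similarly $\sum_{j\le k}j^{-1-\kappa-\kappa'}=(\kappa+\kappa')^{-1}+O(1)$.

After multiplication by $\sqrt{2\kappa}$, the Wiener integral is a copy of
$Z(\log\kappa)$, on an interval of length $L-8\log L$. Lemma \ref{pert} applies
with $\delta=O_P(L^{-2})$, and (b) follows from \eqref{clt}. This Gaussian limit
of a random Dirichlet series also appears in \cite{bdim}.

(c) We prove slightly more, for later use. Let $J=\{p,\dots,q\}$ with
$q\to\infty$ and $1\le p\le\sqrt q$, and let $m=\lceil\log^{30}q\rceil$. We claim
that
\begin{equation}\label{claim}
Q_J([2,q/m])\text{ and }Q_J((0,\infty))\text{ are normal on the scale }\log q .
\end{equation}
By Lemmas \ref{length} and \ref{speed}, the two quantities differ by
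$O_P(\log\log q)$. So let $2\le\tau\le q/m$.

The indices $j<p$ would contribute at most
$q^{-1}\sum_{j\le\sqrt q}j|\xi_j|=O_P(1)$ to $\sum_j(j/q)^{\tau-1}\xi_j$, so we may
include them. Apply \eqref{kmt} to the partial sums of $\xi_q,\xi_{q-1},\dots$.
Let $f(t)=(1-t/q)^{\tau-1}$ on $[0,q]$, and write $\{f>y\}=[0,t_y)$. Then
\[
\sum_{j=1}^q(j/q)^{\tau-1}\xi_j=\int_0^1S_{\lceil t_y\rceil}\,dy,\qquad
\int_0^qf\,dB=\int_0^1B(t_y)\,dy .
\]
Since $\int_0^1t_y\,dy=q/\tau$, Jensen's inequality bounds the difference by
$W(1+q/\tau)^{1/4}$. Also
$\sum_{j\in J}(j/q)^{\tau+\tau'-2}=q/(\tau+\tau'-1)+O(1)$.

After multiplication by $\sqrt{(2\tau-1)/q}$, the Wiener integral is a copy of
$Z(\log(2\tau-1))$, on an interval of length $\log q+O(\log\log q)$. Lemma
\ref{pert} applies with $\delta=O_P(m^{-1/4})$, and \eqref{claim} follows from
\eqref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(a)]
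We work in $L^2(e^{-y}dy)$. Let $u_\tau(y)=\tau e^{-(\tau-1)y}-1$ and
$\dot u(y)=1-y$. Then $\|\dot u\|=1$, $\langle u_\tau,\dot u\rangle=1-1/\tau$ and
$\langle u_\tau,u_{\tau'}\rangle=(\tau-1)(\tau'-1)/(\tau+\tau'-1)$. It follows that
\[
u_\tau=\Big(1-\frac1\tau\Big)\dot u+\frac{(\tau-1)^2}{\tau}\psi_\tau,\qquad
\psi_\tau\perp1,\dot u,\qquad
\langle\psi_\tau,\psi_{\tau'}\rangle=\frac1{\tau+\tau'-1}.
\]
The function $\psi_\tau$ extends smoothly to $\tau=1$. Both $\psi_\tau$ and
$\partial_\tau\psi_\tau$ are bounded by $C(1+y)^3e^{(1-\tau_1)y}$, which is square
integrable.

Let $\mathcal K$ be the cone of functions $h=c\dot u+\int\psi_\tau\,\mu(d\tau)$,
with $c\in\mathbb R$ and $\mu$ a finite positive measure on $[\tau_1,\tau_2]$. It
contains every $\int u_\tau\,\nu(d\tau)$, and $|c|+\|\mu\|\le C\|h\|$ on it. Put
$\mathbb G h=k^{-1/2}\sum_jh(Y_j)$. As in Theorem \ref{t2}(a), the pair
$(\mathbb G\dot u,\sqrt{2\tau-1}\,\mathbb G\psi_\tau)$ converges weakly to
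$(\zeta,Z(\log(2\tau-1)))$, with $\zeta$ standard normal and independent of $Z$.

The maximum of the envelope over the sample is $o_P(\sqrt k)$. Taylor's formula
and the uniform law of large numbers then give
\begin{equation}\label{lan}
2\sum_j\log\big(1+h(Y_j)/\sqrt k\big)=2\,\mathbb Gh-\|h\|^2+o_P(1),
\end{equation}
uniformly on bounded subsets of $\mathcal K$. Outside an event of small
probability, this is negative on a large sphere, and hence beyond it by concavity
along rays. Also $2\sup_\tau\ell(\delta_\tau)=(\mathbb G\dot u)^2+o_P(1)$. Therefore
\[
\Lambda_n\le\sup_{h\in\mathcal K}\{2\,\mathbb Gh-\|h\|^2\}-(\mathbb G\dot u)^2+o_P(1),
\]
and the right side converges in law to $\bar\chi^2_L$.

Conversely, let $h=\int u_\tau\,\mu(d\tau)$ with $\mu$ finite. For large $k$, the
function $h/\sqrt k$ comes from the probability law
$\mu/\sqrt k+(1-\|\mu\|/\sqrt k)\delta_1$. Such functions are dense in
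$\mathcal K$, because $u_\tau/|\tau-1|\to\pm\dot u$ as $\tau\to1\pm$. Apply
\eqref{lan} to finitely many of them, and let this finite set increase to a dense
one. This gives the matching lower bound in law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
Since $\sup_\tau\ell(\delta_\tau)=O_P(1)$, it suffices to treat
$2\sup_\nu\ell(\nu)$. We bound it above and below by variables that are normal on
the scale $\log k$. Set $\xi_j=1-E_j$ and
\[
y_j=\log(k/j),\qquad w(y)=k\min(e^{-y},1-e^{-y}),
\]
\[
\varepsilon=\log^{-10}k,\qquad m=\lceil\log^{30}k\rceil .
\]
By Bernstein's inequality and a union bound, with probability tending to one,
\begin{gather}
\Big|\sum_{j\in I}\xi_j\Big|\le C\sqrt{|I|}\,\log k
\quad\text{for all intervals }I\subset\{1,\dots,k\},\label{int}\\
\big|\#\{j:Y_j\ge y\}-ke^{-y}\big|\le C\big(1+\sqrt{w(y)}\big)\log k
\quad\text{for all }y>0.\label{emp}
\end{gather}
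For \eqref{emp}, use the grid $y_j$ and monotonicity. We work on this event.

If $h$ is monotone on an interval $I$, the sets $\{h>t\}$ and $\{h<-t\}$ are
intervals. Integrating \eqref{int} over $t>0$, and using the Cauchy--Schwarz
inequality with $\sum_{i\le k}(\sqrt i-\sqrt{i-1})^2\le1+\log k$, we get
\begin{equation}\label{mono}
\Big|\sum_{j\in I}h_j\xi_j\Big|\le C\|h\|\log^{3/2}k .
\end{equation}

\emph{Step 1: hazard rates.} Let $1+g$ be the hazard rate of the mixture with
survival function $\int e^{-\tau y}\nu(d\tau)$. The function $g$ is continuous and
nonincreasing on $(0,\infty)$, and $g>-1$. Differentiating
$\exp(-\int_0^yg)=\int e^{-(\tau-1)y}\nu(d\tau)$ gives
\begin{equation}\label{haz}
g(y)\exp\Big(-\int_0^yg\Big)=\int(\tau-1)e^{-(\tau-1)y}\,\nu(d\tau).
\end{equation}
Put $g_j=g(Y_j)$ and $\Phi_I(h)=\sum_{j\in I}\{h_j\xi_j-\phi(h_j)\}$. We omit $I$
when it is $\{1,\dots,k\}$. Since
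$\ell(\nu)=\sum_j\{\log(1+g_j)-j\int_{Y_{j+1}}^{Y_j}g\}$, monotonicity gives
\begin{equation}\label{sand}
\Phi((g_j))-(g(0+)-g_1)\max_jE_j\le\ell(\nu)\le\Phi((g_j)).
\end{equation}

For every nondecreasing sequence $h>-1$,
\[
\Phi(h)-\Phi(h\wedge1)\le\int_1^\infty\max_{0\le i\le k}
\Big(\frac i{1+t}-\sum_{j>k-i}E_j\Big)dt=O_P(1).
\]
The last bound follows from the strong law applied to $E_k,E_{k-1},\dots$: the
integrand is $O_P(1)$ at $t=1$, decreases, and vanishes beyond a point of order
$O_P(1)$. Since $\phi(t)\ge t^2/4$ on $(-1,1]$, inequality \eqref{mono} yields
\begin{equation}\label{apriori}
\Phi(h)\le O_P(1)+C\|h\wedge1\|\log^{3/2}k-\tfrac14\|h\wedge1\|^2 ,
\end{equation}
uniformly in $h$.

\emph{Step 2: two replacements.} Let $g$ be any continuous nonincreasing function
on $[0,\infty)$ with
\begin{equation}\label{env}
|g(y)|\le\min\big(\varepsilon,\ w(y)^{-1/2}\log^2k\big).
\end{equation}
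Let $I$ be an interval, and let $(c_j)_{j\in I}$ satisfy
$\max|c_j-1|+\sum|c_{j+1}-c_j|\le C\varepsilon\log k$. We claim that, uniformly in
these data,
\begin{equation}\label{repl}
2\Phi_I((g(Y_j)))=\sum_{j\in I}(2v_j\xi_j-v_j^2)+o(1),\qquad v_j=c_jg(y_j).
\end{equation}

The sets $\{j:g(Y_j)>t\}$ and $\{j:g(y_j)>t\}$ are final segments of
$\{1,\dots,k\}$. They coincide unless $\{g>t\}=[0,y)$ with $g(y)=t$. In that case
\eqref{env} gives $\sqrt{w(y)}\le|t|^{-1}\log^2k$. By \eqref{emp}, the two sets
then differ by an interval of at most $C|t|^{-1}\log^3k$ indices. Integrate over
$t$, using \eqref{int} and $|\phi'(t)|\le2|t|$. Replacing $Y_j$ by $y_j$ thus
changes $\Phi_I$ by at most
\[
C\int_{-\varepsilon}^\varepsilon\big(|t|^{-1/2}\log^{5/2}k+\log^3k\big)\,dt=o(1).
\]
Next, \eqref{env} gives $\sum_jg(y_j)^2\le C\log^5k$. Replacing $\phi(t)$ by
$t^2/2$ therefore costs $O(\varepsilon\log^5k)$. Inserting the factors $c_j$ costs
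$O(\varepsilon\log^6k)$, by \eqref{mono} and summation by parts. This proves
\eqref{repl}.

\emph{Step 3: lower bound.} Let $h_j=\int(j/k)^{\tau-1}\mu(d\tau)$ attain the
supremum $Q^*=Q_{\{1,\dots,k\}}([2,k/m])$. Then $\|h\|^2=Q^*=O_P(\log k)$. Put
$v(y)=\int e^{-(\tau-1)y}\mu(d\tau)$, so that $h_j=v(y_j)$. As $v$ is nonnegative
and nonincreasing,
\[
\|h\|^2\ge k\int_0^\infty v(y)^2e^{-y}dy=k\iint\frac{\mu(d\tau)\mu(d\tau')}{\tau+\tau'-1}.
\]
It follows that
\[
v(0)\le\sqrt{2/m}\,\|h\|,\qquad v(y)\le\frac{\|h\|}{\sqrt{w(y)}},\qquad
a:=\int\frac{\mu(d\tau)}{\tau-1}\le2\int_0^\infty ve^{-y}dy\le\frac{2\|h\|}{\sqrt k}.
\]
With probability tending to one, $\nu=(\tau-1)^{-1}\mu+(1-a)\delta_1$ is a
probability law. Its function $g$ equals $v/(1-\int_0^yv)$ and satisfies
\eqref{env}. Apply \eqref{sand}, and \eqref{repl} with $c_j=1-\int_0^{y_j}v$. We get
$2\ell(\nu)\ge Q^*-o_P(1)$. By \eqref{claim}, $Q^*$ is normal on the scale
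$\log k$.

\emph{Step 4: upper bound.} Only laws with $\ell(\nu)\ge0$ matter. Let $q=k-m$ and
$J=\{m+1,\dots,q\}$. Apply \eqref{apriori}, with $m$ in place of $k$, to each of
the two end blocks. Their contribution to $\Phi((g_j))$ is at most
$O_P(\log^3m)$, uniformly in $\nu$.

By \eqref{sand} and \eqref{apriori}, with probability tending to one all these
laws satisfy $\|(g_j\wedge1)\|\le C\log^{3/2}k$. Suppose that $w(y)>\log^{24}k$.
By \eqref{emp}, each side of $y$ contains at least $w(y)/2$ observations. On one
of the two sides, $|g\wedge1|\ge|g(y)\wedge1|$. Hence
$|g(y)|\le w(y)^{-1/2}\log^2k<\varepsilon$.

So $g$, truncated to $[-\varepsilon,\varepsilon]$, satisfies \eqref{env}. The
truncation changes nothing where $w\ge m/2$. By \eqref{emp}, this region contains
$y_j$ and $Y_j$ for all $j\in J$.

Apply \eqref{repl} on $J$ with $c_j=\exp(-\int_{y_q}^{y_j}g)$. By \eqref{haz}, the
vector $v$ lies in $\mathcal C_1+\mathcal C_2$. Here $\mathcal C_1$ and
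$\mathcal C_2$ are the closed cones generated by $((\tau-1)j^{\tau-1})_{j\in J}$,
for $0<\tau\le m$ and $\tau\ge m$ respectively. Thus
\begin{equation}\label{up}
2\sup_\nu\ell(\nu)\le Q(\mathcal C_1+\mathcal C_2)+O_P((\log\log k)^3).
\end{equation}

All vectors in these cones are nondecreasing. Let $e$ be the positive constant
unit vector on $J$. Chebyshev's sum inequality gives
$\langle h,h'\rangle\ge\langle h,e\rangle\langle h',e\rangle$ for two such vectors.
For $h\in\mathcal C_2$ we have $0\le h_j\le(j/q)^{m-1}\|h\|$. So
$h_j\le k^{-2}\|h\|$ except at the last $O(m^{-1}k\log k)$ indices. Hence
$\langle h,e\rangle\le\delta\|h\|$ with $\delta=O(\sqrt{m^{-1}\log k})$, and
\eqref{sub} applies with this $\delta$. Moreover
$Q(\mathcal C_2)\le Q_J((0,\infty))$, which is normal on the scale $\log k$ by
\eqref{claim}. It remains to prove that $Q(\mathcal C_1)=O_P(\log\log k)$.

Let $P$ be the projection orthogonal to $e$. Then
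$Q(\mathcal C_1)\le\langle e,\xi\rangle^2+Q(P\mathcal C_1)$. The cone
$P\mathcal C_1$ is generated by the curve
\[
\tau\mapsto P\Big(\frac{(j/q)^{\tau-1}-1}{\tau-1}\Big)_{j\in J},\qquad0<\tau\le m .
\]
Its inner products are nonnegative, again by Chebyshev's inequality. By Lemma
\ref{length}, it suffices to show that the normalized curve has length
$O(\log\log k)$.

On $[3/4,2]$, Riemann sums show that the curve has norm at least a constant times
$\sqrt q$, and that its derivative has norm $O(\sqrt q)$. This part has bounded
length. Outside this interval, let $e_\tau$ be as in Lemma \ref{speed}, and let
$\Psi(t)=\log(|J|^{-1}\sum_Jj^t)$. Then
\[
\langle e_\tau,e\rangle^2=\exp\{2\Psi(\tau-1)-\Psi(2\tau-2)\}.
\]
By convexity of $\Psi$, this decreases as $\tau$ moves away from $1$. It tends to
$8/9$ at $\tau=3/4$, and to $3/4$ at $\tau=2$. So $\|Pe_\tau\|\ge1/4$ outside
$[3/4,2]$ for large $k$. There the normalized curve has speed at most
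$4\|e_\tau'\|$, and Lemma \ref{speed} gives the required length.
\end{proof}

\section{Remarks and Applications}\label{appl}

\subsection{Choosing the law of the parameter from the data}
Assume (C), and fix $0<\theta<1/2$. Let $\Theta$ be one of the ranges in Theorem
\ref{t2}. In case (a), let $z_n$ be the $(1-\theta)$-quantile of $\bar\chi^2_L$. In
cases (b) and (c), let it be the $(1-\theta)$-quantile of the normal
approximation. The event $M_n^+(\Theta)\le z_n$ is exactly the event
\[
\gamma\ge\sup_{\nu(\Theta)=1}\frac{T_n(\nu)}{a_n(\nu)+\sqrt{z_n}\,\sigma_n(\nu)} .
\]
So one may use the law $\nu$ that gives the largest bound, and the coverage
probability tends to exactly $1-\theta$. For the small parameters,
$z_n\sim(2\pi)^{-1}\log\log k$. For the whole range, $z_n\sim(2\pi)^{-1}\log k$.

\subsection{Testing homogeneity}
Theorem \ref{t3} gives asymptotic critical values for testing one Pareto tail
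against a mixture of Pareto tails. Its proof concerns $k$ independent exponential
observations. It therefore applies to every family of survival functions
$(1-F_0)^\tau$ with $F_0$ known and continuous, through the transformation
$y=-\log(1-F_0(x))$. This includes exponential laws, Weibull laws of known shape
and, after reflection, Gumbel location families.

Freeing the number of components raises the order of the statistic from
$\log\log k$ \cite{lps} to $\log k$, and makes the limit normal. The error in
\eqref{up} is of order $(\log\log k)^3$, against a standard deviation of order
$\sqrt{\log k}$. We make no claim about the accuracy of the normal approximation
at moderate $k$.

\section{Lemmas and Tools}\label{lemmas}

The first lemma is a real form of a property used in \cite{pv} and \cite{ms}.

\begin{lemma}\label{cond}
Let $A$ be a finite set of reals, let $Z_A=(Z(a))_{a\in A}$, and let $R_A$ be its
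covariance matrix. Then $Z-\E(Z\mid Z_A)$ has the law of the process
\[
Z(x)\prod_{a\in A}\tanh\frac{x-a}2 .
\]
The matrix $R_A$ is invertible. If $A=\{a_1<a_2<\dots\}$, the signs of
$R_A^{-1}Z_A$ have the same joint law as the signs of $((-1)^iZ(a_i))_i$.
\end{lemma}

\begin{proof}
The addition formula for $\cosh$ gives
\[
r(x-y)-r(x-a)r(y-a)=\tanh\frac{x-a}2\,\tanh\frac{y-a}2\;r(x-y).
\]
Conditioning on one point at a time proves the first assertion, and invertibility
follows. The vector $R_A^{-1}Z_A$ has covariance $R_A^{-1}$. The correlation of
its coordinates $i<j$ is minus the partial correlation of $Z(a_i)$ and $Z(a_j)$
given the other values. By the first assertion, that partial correlation is
$(-1)^{j-i-1}r(a_j-a_i)$.
\end{proof}

Put $s(x)=\sgn Z(x)$ and $\alpha(t)=\frac2\pi\sgn(t)\arcsin r(t)$. Then $\alpha$ is
odd, and $\alpha'(t)=-2K(t)$ for $t\ne0$.

\begin{lemma}[Matsumoto and Shirai \cite{ms}]\label{pfaff}
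For $x_1<\dots<x_{2p}$,
\[
\E\,s(x_1)\cdots s(x_{2p})=\Pf[\alpha(x_j-x_i)]_{i,j\le2p}.
\]
\end{lemma}

\begin{proof}
We use induction on $p$, the empty case being trivial. The derivative of a
Gaussian density with respect to a correlation $r_{ij}$ equals its mixed
derivative in the coordinates $i$ and $j$ (Plackett \cite{plackett}). So the
derivative of the left side with respect to $r_{ij}$, $i<j$, is
\[
\frac{2}{\pi\sqrt{1-r_{ij}^2}}\;\E\Big(\prod_{l\ne i,j}s(x_l)\,\Big|\,Z(x_i)=Z(x_j)=0\Big).
\]
By Lemma \ref{cond} and induction, the conditional expectation is $(-1)^{j-i-1}$
times the Pfaffian with rows and columns $i,j$ removed. The display is thus also
the derivative of the right side. Replace each $x_i$ by $tx_i$. The two sides then
have the same derivative in $t\ge1$, and both tend to $0$ as $t\to\infty$.
\end{proof}

The next lemma adapts the even--odd decomposition for the orthogonal ensembles
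\cite{mehta}. Fredholm formulas with the kernel $K$ are familiar from work on
persistence \cite{dornic,ps}.

\begin{lemma}\label{det}
Let $N_+=\lceil N_L/2\rceil$ and $N_-=\lfloor N_L/2\rfloor$. Then
$\E z^{N_\pm}=\det(I+(z-1)K_\pm)$ for all $z$.
\end{lemma}

\begin{proof}
Count the zeros in $[-L/2,L/2]$. By Bulinskaya's lemma, almost surely they are
simple and $Z(x)$, $Z(-x)$ never vanish together. The product $s(x)s(-x)$ starts
at $+1$ and changes sign $N_L$ times on $(0,L/2]$. So $N_\pm$ counts its changes
from $\pm1$ to $\mp1$.

For $0<u\le x<x'$, put
\[
H=\tfrac14\big(s(u)\pm s(-u)\big)\big(s(x)-s(x')\pm(s(-x)-s(-x'))\big).
\]
Suppose that $u=x$. Then $H=0$ unless $s(x)s(-x)=\pm1$. In that case $H$ counts
the sign changes in the two pairs $(x,x')$ and $(-x,-x')$.

Take triples $0<u_1<x_1<x_1'<u_2<\dots<x_p'$, with variables $H_1,\dots,H_p$. Let
$e_x$ be anticommuting symbols. Define a linear form by
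$\langle e_{t_1}\cdots e_{t_{2l}}\rangle=\Pf[\alpha(t_j-t_i)]$. In each monomial of
$H_i$, write the two points in increasing order and replace $s(t)$ by $e_t$. This
turns $H_i$ into $a_ib_i$, where
\[
a_i=\tfrac12(e_{u_i}\pm e_{-u_i}),\qquad
b_i=\tfrac12\big(e_{x_i}-e_{x_i'}\mp(e_{-x_i}-e_{-x_i'})\big).
\]
The pairs of points coming from different $H_i$ never cross, so sorting all $2p$
points introduces no sign. Lemma \ref{pfaff} therefore gives
$\E\prod H_i=\langle a_1b_1\cdots a_pb_p\rangle$.

Since $\alpha$ is odd, $\langle a_ia_j\rangle=0$, and this Pfaffian reduces to
$\det[\langle a_ib_j\rangle]$. Using $\alpha'=-2K$ and letting $u_i\uparrow x_i$, we
obtain, for $u_i=x_i$,
\[
\E\prod_{i=1}^pH_i=\det\Big[\int_{x_j}^{x_j'}K_\pm(x_i,t)\,dt\Big]_{i,j\le p}.
\]
Sum this identity over all sets of $p$ pairwise non-adjacent cells of a partition
of $[0,L/2]$, omitting the first cell. Let the mesh tend to zero. The random sum
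on the left is bounded by $N_L^p$ and tends to $\binom{N_\pm}p$. Fatou's lemma
shows that $N_L$ has all moments. Dominated convergence then gives
\[
\E\binom{N_\pm}p=\frac1{p!}\int_{[0,L/2]^p}\det[K_\pm(x_i,x_j)]\,dx .
\]
Multiply by $(z-1)^p$ and sum over $p$. The series converges absolutely by
Hadamard's inequality.
\end{proof}

\begin{lemma}\label{length}
Let $\mathcal C\subset\mathbb R^J$ be generated by a piecewise smooth curve of unit
vectors, of length $l$, whose inner products are all nonnegative. Then
$\E Q(\mathcal C)\le8(1+l)$.
\end{lemma}

\begin{proof}
By \eqref{sub} with $\delta=0$, it suffices to prove the bound $8$ for an arc
$(e_t)$ of length at most $1$. On such an arc all inner products are at least
$1/2$, so $Q\le2\sup_t\langle e_t,\xi\rangle^2$. The vector $\xi$ is centered with
identity covariance. By Minkowski's inequality,
$\sup_t|\langle e_t,\xi\rangle|$ has $L^2$ norm at most $1+\int\|e_t'\|\,dt\le2$.
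\end{proof}

\begin{lemma}\label{speed}
Let $k\ge3$, let $J\subset\{1,\dots,k\}$ be an interval, and let $e_\tau$ be the
normalization of $(j^{\tau-1})_{j\in J}$. Then, for all $\tau>0$,
\[
\|e_\tau'\|\le C\min(\log k,|2\tau-1|^{-1})\,e^{-\tau/(4k)} .
\]
\end{lemma}

\begin{proof}
The norm $\|e_\tau'\|$ is the standard deviation of $\log j$ under weights
proportional to $j^{2\tau-2}$. It is at most $\log k$.

For $\tau\le2$, the weights are within a factor $4$ of
$\int_j^{j+1}t^{2\tau-2}dt$. Under the density proportional to $t^{2\tau-2}$, the
variable $\log t$ has a truncated exponential law. Its second moment about the
appropriate endpoint is at most $2(2\tau-1)^{-2}$. Since
$|\log t-\log j|\le1\le3|2\tau-1|^{-1}$, the bound follows.

For $\tau\ge2$, let $q=\max J$. The sum $\sum_{j\in J,\,j\le i}(j/i)^{2\tau-2}$
increases with $i\in J$, so $\P(j\le i)\le(i/q)^{2\tau-2}$. Hence
$\P(\log(q/j)>t)\le\exp(-\tau\max(t,1/k))$ for $t\ge0$. This gives
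$\E\log^2(q/j)\le8\tau^{-2}e^{-\tau/(2k)}$.
\end{proof}

\begin{lemma}\label{pert}
Suppose that $|\tilde Z(x)-Z(x)|\le\delta$ and
$|\tilde r(x,y)/r(x-y)-1|\le\delta\le1/2$ for $x,y\in[0,L]$. Define $\tilde Q$ as
$\bar\chi^2_L$, with $\tilde Z$ and $\tilde r$ in place of $Z$ and $r$. Then
\[
\big|\tilde Q^{1/2}-(\bar\chi_L^2)^{1/2}\big|\le
C\delta\big((1+L)^{1/2}+(\bar\chi_L^2)^{1/2}\big).
\]
In particular, $\tilde Q=\bar\chi_L^2+o_P(\sqrt L)$ if $L\to\infty$ and
$\delta=o_P(L^{-1/2})$.
\end{lemma}

\begin{proof}
We have $(\bar\chi_L^2)^{1/2}=\sup_\mu(\int Z\,d\mu)_+/(\iint r\,d\mu\,d\mu)^{1/2}$,
and similarly for $\tilde Q$. Splitting $[0,L]$ into intervals of length at most
$1$ shows that $\|\mu\|^2\le C(1+L)\iint r\,d\mu\,d\mu$. Comparing numerators and
denominators gives the inequality. The last assertion follows because
$\E\bar\chi_L^2=O(L)$ by Theorem \ref{t1}.
\end{proof}

\section{Conclusion}\label{concl}

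Under (C), the maximum over all mixtures of the generalized Hill process has an
explicit limit law on compact ranges above $1/2$, on the small parameters, and on
the whole half-line. The same computation gives the null limit law of the
unrestricted likelihood ratio test for Pareto and exponential mixtures. The exact
identity rests on Lemma \ref{cond}, which uses the particular covariance
$\sech(x/2)$. We have not treated $\gamma\le0$, non-negligible bias, or normal
location mixtures.

\end{document}
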